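\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\logonep}{log1p}
\DeclareMathOperator{\expmone}{expm1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\eps}{\epsilon}
\newcommand{\xmax}{x_{\max}}
\newcommand{\xmin}{x_{\min}}
\newcommand{\yhat}{\widehat{y}}
\newcommand{\ghat}{\widehat{g}}
\newcommand{\shat}{\widehat{s}}
\newcommand{\lhat}{\widehat{\ell}}
\newcommand{\st}{\widetilde{s}}
\newcommand{\xt}{\widetilde{x}}
\newcommand{\cnt}[1]{\langle #1\rangle}

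\title{Error Bounds of Optimal Order for the Log-Sum-Exp Function\\
in the Standard Model of Floating-Point Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to an absolute constant, how accurately
$y=\log\sum_{i=1}^n\eu^{x_i}$ can be computed in the standard model of
floating-point arithmetic, with unit roundoff $u\le2^{-8}$ and no overflow
or underflow. The error bound of Blanchard, Higham, and Higham for the usual
shifted algorithm grows linearly with $n$ and with the range of the data.
We show that the range can be replaced by the entropy of the softmax vector
$g$, and that within the model this term is attained even if the summation
is exact. We then give an algorithm with $O(n)$ operations, one step of which
is an accurate summation, whose absolute error is at most
$14u(|y|+1-\max_ig_i)$ for all $n$ and $x$. A matching lower bound, with
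$1/270$ in place of $14$, holds at some point within relative distance $u$
of every $x$. It applies to every algorithm built from comparisons and
rounded arithmetic operations, exponentials, and logarithms whose only exact
constants are $0$ and $\pm1$. In IEEE arithmetic a version of the new
algorithm also gives every component of softmax with relative error at most
$13u$.
\end{abstract}

\section{Introduction}

Statistical and machine learning codes that work with logarithms of
probabilities depend on two functions of a vector $x\in\R^n$, the
log-sum-exp function and its gradient, the softmax function:
\begin{equation}\label{fg}
 y=f(x)=\log\sum_{i=1}^n\eu^{x_i},\qquad
 g_j=\frac{\eu^{x_j}}{\sum_{i=1}^n\eu^{x_i}},\quad j=1\colon n.
\end{equation}
To keep the exponentials in range, one normally subtracts the largest
component $a=x_k=\xmax$ first. With $d_i=a-x_i\ge0$ this gives
\begin{equation}\label{shift}
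 s=\sum_{i\ne k}\eu^{-d_i},\qquad \ell=\log(1+s),\qquad
 y=a+\ell,\qquad g_j=\frac{\eu^{-d_j}}{1+s}.
\end{equation}

The reference analysis of \eqref{shift} is that of Blanchard, Higham, and
Higham \cite[Thms.~4.2 and~4.3]{bhh}. With $u$ the unit roundoff and
$\xmin=\min_ix_i$, they show that the computed results satisfy
\begin{align}
 |y-\yhat|&\le(y+n-\xmin)u+O(u^2),\label{old1}\\
 \frac{\|g-\ghat\|_\infty}{\|g\|_\infty}
 &\le\bigl(n+2+2(\xmax-\xmin)\bigr)u+O(u^2).\label{old2}
\end{align}
The bound \eqref{old1} leaves out the rounding error in the addition
$a+\ell$, which contributes a further $u|y|$. They observe that the dependence
on $\xmin$ is pessimistic, because a very negative $x_i$ has a very small
weight, but they do not turn this observation into a bound.

Later work has refined the analysis in several directions. Bonnot et al.\
\cite{bbfmr} formally verify an error bound for the direct evaluation of $f$.
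Budzinskiy et al.\ \cite{bfzp} bound the error in a concentrated softmax
vector in terms of an effective length. Hsu et al.\ \cite{hmll} give an
$O(u\log n)$ bound for softmax attention evaluated on a tree. Barron,
Gnanapragasam, and Tschannen \cite{bgt} and Maaz \cite{maaz} rewrite
log-softmax so that small losses and gradients survive rounding. We know of
no work that identifies the best accuracy attainable for $f$.

In this work we show that, in the standard model of floating-point
arithmetic and without overflow or underflow, that accuracy is governed by
\begin{equation}\label{rho}
 \rho=1-\max_ig_i=\frac{s}{1+s}\in(0,1).
\end{equation}
There are three main results.
\begin{enumerate}
\item The algorithm of \cite{bhh}, unchanged, has error at most
$(|y|+H+(n-1)\rho)u+O(u^2)$, where $H\le\log n$ is the entropy of $g$
(Theorem~\ref{thm.shift}). Within the model, no method of summation removes
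the term $H$, which can exceed $|y|+\rho$ by an arbitrarily large factor.
\item For $u\le2^{-8}$, a modified algorithm with an accurate summation
satisfies
\begin{equation}\label{main}
 |y-\yhat|\le14u\,(|y|+\rho)
\end{equation}
for all $n$ and $x$, with no higher order terms (Theorem~\ref{thm.main}).
\item No algorithm in the class of Definition~\ref{def.adm} can improve
\eqref{main} by more than an absolute constant throughout a neighborhood of
relative radius $u$ of any $x$ (Theorem~\ref{thm.lower}). The class allows
branching and any number of rounded operations, but its only exact constants
are $0$ and $\pm1$.
\end{enumerate}
We also obtain corresponding improvements of \eqref{old2}.

The techniques for accurate summation and exact subtraction that we use are
standard, and are credited where they appear. Inserting an accurate summation
into the analysis of the unshifted formula in \cite[sec.~3]{bhh} already gives
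the bound $u|y|+O(u)$. However, that formula overflows, and the bound is far
larger than \eqref{main} when $|y|$ and $\rho$ are small. Our setting for lower
bounds, with rounding errors chosen by an adversary, follows the work of
Demmel, Dumitriu, and Holtz \cite{ddh} on polynomials.

Section~\ref{sec.cond} relates $\rho$ and $H$ to the conditioning of $f$.
The shifted algorithm is analyzed in section~\ref{sec.shift} and the new one
in section~\ref{sec.new}. The lower bound is proved in
section~\ref{sec.lower}. Section~\ref{sec.ex} contains examples and
section~\ref{sec.conc} our conclusions.

Throughout, $n\ge2$ and $u\le2^{-8}$, which covers bfloat16 and the IEEE half,
single, and double precisions. The standard model \cite[sec.~2.2]{asna} is
\begin{equation}\label{model}
 \fl(p\mathbin{\mathrm{op}}q)=(p\mathbin{\mathrm{op}}q)(1+\delta),\quad
 |\delta|\le u,\quad \mathrm{op}\in\{+,-,\times,/\}.
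\end{equation}
As in \cite{bhh}, we assume the same relative error bound for $\exp$, $\log$,
and $\logonep(z)=\log(1+z)$. All theorems assume that no overflow or underflow
occurs. Terms $O(u^2)$ refer to fixed $n$ and $x$.

Adapting Stewart's error counter \cite[sec.~3.4]{asna}, we write $\cnt{j}$
for any number in $[(1-u)^j,(1-u)^{-j}]$. Thus $(1+\delta)^{\pm1}=\cnt1$ and
$\cnt{i}\cnt{j}^{\pm1}=\cnt{i+j}$. Both $|\cnt j-1|$ and $|\log\cnt j|$ are
bounded by
\[
 \eps_j=(1-u)^{-j}-1,
\]
and $\eps_j\le ju/(1-ju)$ when $ju<1$.

\section{Condition number and entropy}\label{sec.cond}

Since $\nabla f=g$, the componentwise relative condition number of $f$ is
\[
 \cond(f,x)=\frac{\sum_ig_i|x_i|}{|y|}.
\]
It never exceeds the normwise condition number $\|x\|_\infty/|y|$ used in
\cite{bhh}. Define
\[
 H=-\sum_{i=1}^ng_i\log g_i,\qquad D=\sum_{i=1}^ng_id_i.
\]
From $\log g_i=-d_i-\ell=x_i-y$ we obtain
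\begin{equation}\label{Hid}
 H=\ell+D=y-\sum_{i=1}^ng_ix_i.
\end{equation}
Since $\rho=1-\eu^{-\ell}$, it follows that
\begin{equation}\label{chain}
 \rho\le\ell\le H\le\min\bigl\{\log n,\ |y|(1+\cond(f,x))\bigr\},
\end{equation}
where the last term is read as $\sum_ig_i|x_i|$ if $y=0$. An algorithm with
error at most $Cu(|y|+H)$ therefore has relative error at most
$Cu(2+\cond(f,x))$, so it is forward stable in the componentwise sense.
The bound \eqref{main} is a stronger property than this.

To avoid higher order terms we will use the R\'enyi entropy
$H_\lambda=(1-\lambda)^{-1}\log\sum_ig_i^\lambda$, $0<\lambda<1$.
Concavity of $t^\lambda$ gives $H_\lambda\le\log n$, and $H_{1-u}=H+O(u)$.
The function
\[
 \phi(\lambda)=\log\Bigl(1+\sum_{i\ne k}\eu^{-\lambda d_i}\Bigr)
\]
is convex and nonincreasing, and
$\sum_ig_i^\lambda=\eu^{\phi(\lambda)-\lambda\ell}$. Hence
\begin{equation}\label{Delta}
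 0\le\phi(1)-\phi(1+u)\le\phi(1-u)-\phi(1)=u(H_{1-u}-\ell)=:\Delta.
\end{equation}

\section{The shifted algorithm and its error analysis}\label{sec.shift}

We treat the summation as a separate component. A method has \emph{index}
$\sigma$ if, given positive $w_1,\dots,w_m$, it returns
$(\sum_iw_i)\cnt\sigma$. Recursive summation has index $m-1$ and pairwise
summation has index $\lceil\log_2m\rceil$ \cite[sec.~4.2]{asna}.
Two further methods have constant index.

The first is fixed-point accumulation aligned with the largest term, an idea
also used for reproducible summation \cite{deng}. Let $r_i=w_i(1+\delta_i)$ be
the values passed to the accumulator. (In practice $\delta_i=0$, but in
section~\ref{sec.lower} this transfer is charged a rounding error.) Choose a
power of two $N$ with $m/u\le N\max_ir_i<2m/u$, form the integer
$Z=\sum_i\lfloor Nr_i\rfloor<2m^2/u$ exactly, and return $Z/N$ rounded once.
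The truncations lose at most $m\le uN\sum_ir_i$ in total, so the index is $3$
for every $m$.

The second needs only working precision operations in binary IEEE arithmetic
with round to nearest. The accurate double-word addition algorithm of
\cite{jmp} has relative error at most $3u^2/(1-4u)\le4u^2$. Using it for
pairwise summation and then rounding once gives index $2$ whenever
$\lceil\log_2m\rceil\le1/(4u)$. Even in bfloat16 this allows $m\le2^{64}$.

The next lemma explains why errors in $s$ are multiplied by $\rho$.

\begin{lemma}\label{lem.log}
If $z\ge0$ and $z'=z\cnt j$ then
\[
 |\log(1+z')-\log(1+z)|\le\eps_j\frac{z}{1+z},\qquad
 \frac{z'}{1+z'}\le(1+\eps_j)\frac{z}{1+z}.
\]
\end{lemma}
\begin{proof}
Let $p=\min(z,z')$ and $q=\max(z,z')$, so that $q\le(1+\eps_j)p$. Then
$\log\frac{1+q}{1+p}\le\frac{q-p}{1+p}\le\eps_j\frac{p}{1+p}$ and
$\frac{q}{1+q}\le(1+\eps_j)\frac{p}{1+p}$. Both claims follow because
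$t/(1+t)$ is increasing.
\end{proof}

With recursive summation, for which $\sigma=n-2$, the following is
\cite[Alg.~4.1]{bhh}.

\begin{algorithm}[shifted evaluation]\label{alg.shift}
Given $x\in\R^n$ and a summation method of index $\sigma$, compute $f$ and $g$
as follows.
\begin{tabbing}
\qquad\=1\quad\=$[a,k]=\max_ix_i$\\
\>2\>$w_i=\exp(x_i-a)$, $i=1\colon n$\\
\>3\>$s=\sum_{i\ne k}w_i$\\
\>4\>$f=a+\logonep(s)$\\
\>5\>$g_i=w_i/(1+s)$, $i=1\colon n$
\end{tabbing}
\end{algorithm}

Put $\eps=\eps_{\sigma+1}$. The computed sum is
\[
 \shat=\st\,\cnt{\sigma+1},\qquad
 \st=\sum_{i\ne k}\eu^{-d_i(1+\delta_i)},
\]
where the $\delta_i$ come from the subtractions. Since $\log(1+\st)$ lies
between $\phi(1+u)$ and $\phi(1-u)$, \eqref{Delta} gives
$|\log(1+\st)-\ell|\le\Delta$. The function $1-\eu^{-t}$ has Lipschitz
constant $1$ on $[0,\infty)$, so $\st/(1+\st)\le\rho+\Delta$.
By Lemma~\ref{lem.log}, the quantity $L=\log(1+\shat)$ satisfies
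\begin{equation}\label{Lerr}
 |L-\ell|\le\Delta+\eps(\rho+\Delta)=(1+\eps)\Delta+\eps\rho.
\end{equation}
The computed logarithm is $\lhat=L(1+\delta)$. Using
$u\ell+\Delta=uH_{1-u}$, we find that
\[
 |\lhat-\ell|\le u\ell+(1+u)|L-\ell|
 \le(1+u)\bigl((1+\eps)uH_{1-u}+\eps\rho\bigr).
\]
The last addition gives $|y-\yhat|\le u|y|+(1+u)|\lhat-\ell|$.

For a bound in the other direction, suppose that the summation is exact. Take
$\delta=-u$ in the subtractions, $\delta=u$ in the exponentials and the
logarithm, and $\delta=u\sign(y)$ in the last addition. Then
$L=\ell+(D+\rho)u+O(u^2)$, and so by \eqref{Hid}
$\yhat-y=(|y|+H+\rho)u+O(u^2)$. We have proved the following theorem.

\begin{theorem}[Shifted log-sum-exp]\label{thm.shift}
In the absence of overflow and underflow, the result of
Algorithm~\ref{alg.shift} satisfies, with $\eps=\eps_{\sigma+1}$,
\begin{align}
 |y-\yhat|&\le u|y|+(1+u)^2\bigl((1+\eps)uH_{1-u}+\eps\rho\bigr)
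   \label{shift1}\\
 &=\bigl(|y|+H+(\sigma+1)\rho\bigr)u+O(u^2).\label{shift2}
\end{align}
With exact summation $(\sigma=0)$, there are rounding errors consistent with
the model for which \eqref{shift2} is attained to first order.
\end{theorem}

To compare with \eqref{old1}, set $\sigma=n-2$ and note that
$D\le\rho(\xmax-\xmin)$. Then
\[
 H+(n-1)\rho\le\ell+\rho(n-1+\xmax-\xmin)<y+n-\xmin.
\]
Apart from the term $u|y|$ omitted in \eqref{old1}, the new bound is therefore
always smaller, and $H\le\log n$ however wide the range of the data.

Merely reordering the additions makes the algorithm stable with constants
independent of $n$. If $w_i$ takes part in $h_i$ additions then, to first
order, $\sigma\rho$ in \eqref{shift2} can be replaced by
$\sum_{i\ne k}g_ih_i$. This sum is minimized by a Huffman tree \cite{kawa}.
The source coding theorem \cite[chap.~5]{coth}, applied to the distribution
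$(g_i/\rho)_{i\ne k}$, shows that the minimum is at most $H/\log2+\rho$.
The error is then at most $(|y|+4.5H)u+O(u^2)$.

For softmax we have $\ghat_j=g_j\,\eu^{-d_j\delta_j}\eu^{\ell-L}\cnt3$, where
the three factors come from the exponential, the sum $1+s$, and the division.
By \eqref{Lerr} and $\Delta=uD+O(u^2)$,
\[
 |\ghat_j-g_j|\le g_j(d_j+c)u+O(u^2),\qquad c=3+D+(\sigma+1)\rho.
\]
Now $g_j=\|g\|_\infty\eu^{-d_j}$, and $\eu^{-d}(d+c)\le c$ for $d\ge0$ because
$c\ge1$. This gives an improvement of \eqref{old2}.

\begin{theorem}[Shifted softmax]\label{thm.shiftg}
In the absence of overflow and underflow, the softmax vector computed by
Algorithm~\ref{alg.shift} satisfies
\[
 \frac{\|g-\ghat\|_\infty}{\|g\|_\infty}
 \le\bigl(3+D+(\sigma+1)\rho\bigr)u+O(u^2),
\]
where $D\le\min\{\log n,\ \xmax-\xmin\}$.
\end{theorem}

\section{An algorithm with a bound independent of $n$}\label{sec.new}

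The entropy in \eqref{shift2} has two sources, as \eqref{Hid} shows. The
subtractions contribute $D$ and the rounding of the logarithm contributes
$\ell$. Both are harmless if $|y|\ge\log n$. Otherwise each needs a remedy.

To remove $D$ we compute the weights $w_i=\eu^{-d_i}$ with three rounding
errors each. One way is
\begin{equation}\label{quot}
 w_i=\exp(x_i)/\exp(a),
\end{equation}
which is suitable when $|a|$ is moderate. Another is available in binary IEEE
arithmetic with round to nearest. There the 2Sum algorithm
\cite[chap.~4]{handbook} returns floating-point numbers $p_i=\fl(x_i-a)$ and
$q_i$ with $p_i+q_i=x_i-a$ exactly, and we can take
\begin{equation}\label{split}
 w_i=\exp(p_i)\exp(q_i).
\end{equation}
In both cases the computed weight is $w_i\cnt3$.

The rounding of $\ell$ matters only if $\ell$ is much larger than both $\rho$
and $|y|$. In that case we undo the shift before taking the logarithm.

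\begin{algorithm}[accurate evaluation]\label{alg.new}
Given $x\in\R^n$, a summation method of index $\sigma$, and a threshold $\tau$
with $2\log n\le\tau\le\infty$, compute $f$ and $g$ as follows.
\begin{tabbing}
\qquad\=1\quad\=$[a,k]=\max_ix_i$\\
\>2\>if $|a|>\tau$, return the results of Algorithm~\ref{alg.shift}, end\\
\>3\>$w_k=1$; compute $w_i$ for $i\ne k$ by \eqref{quot} or \eqref{split}\\
\>4\>$s=\sum_{i\ne k}w_i$\\
\>5\>$\ell=\logonep(s)$\\
\>6\>if $s\le1$ or $|a+\ell|\ge\ell$, $f=a+\ell$, else
     $f=\log(\exp(a)(1+s))$, end\\
\>7\>$g_i=w_i/(1+s)$, $i=1\colon n$
\end{tabbing}
\end{algorithm}

With \eqref{quot} the algorithm needs $n$ exponentials, like
Algorithm~\ref{alg.shift}, and at most two logarithms.

For the analysis we assume that $(\sigma+9)u\le1/20$, so that
\[
 \eps_j\le1.053ju\le0.053,\qquad j\le\sigma+9.
\]
Suppose first that the algorithm returns on line 2. Since $0\le\ell\le\log n$,
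we have $|y|\ge|a|-\log n\ge\log n\ge H_{1-u}$, and \eqref{shift1} gives
\begin{equation}\label{c0}
 |y-\yhat|\le2.07u|y|+1.07(\sigma+1)u\rho.
\end{equation}

In all other cases $\shat=s\cnt{\sigma+3}$. With $L=\log(1+\shat)$,
Lemma~\ref{lem.log} gives
\begin{equation}\label{two}
 |L-\ell|\le1.053(\sigma+3)u\rho,\qquad \frac{\shat}{1+\shat}\le1.053\rho.
\end{equation}
If line 6 selects $f=a+\ell$ then, with $\lhat=L(1+\delta)$ and
$e=|\lhat-\ell|$,
\begin{equation}\label{eb}
 e\le1.053(\sigma+3)u\rho+uL,\qquad |y-\yhat|\le u|y|+(1+u)e.
\end{equation}
We consider in turn the three possible outcomes of line 6.

If $\shat\le1$ then $L\le\shat\le2\shat/(1+\shat)\le2(1.053\rho)$, and
\eqref{eb} gives
\begin{equation}\label{c1}
 |y-\yhat|\le u|y|+1.06(\sigma+5)u\rho.
\end{equation}

If the second test succeeds then $\lhat\le(1+u)|a+\lhat|\le(1+u)(|y|+e)$, and
hence $L\le1.008(|y|+e)$. Substituting into the first inequality of \eqref{eb}
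and solving for $e$ yields
\begin{equation}\label{c2}
 |y-\yhat|\le2.02u|y|+1.07(\sigma+3)u\rho.
\end{equation}

If both tests fail then
\[
 \yhat=(1+\delta)\log\bigl(\eu^a(1+\shat)\cnt3\bigr)
      =(1+\delta)\bigl(y+(L-\ell)+\log\cnt3\bigr).
\]
Here $\shat>1$, so $1<2(1.053\rho)$ by \eqref{two}. Therefore
$|\log\cnt3|\le3u/(1-3u)\le6(1.066u\rho)$, and
\begin{equation}\label{c3}
 |y-\yhat|\le u|y|+1.08(\sigma+9)u\rho.
\end{equation}
Together, \eqref{c0} and \eqref{c1}--\eqref{c3} establish our main upper bound.

\begin{theorem}[Accurate log-sum-exp]\label{thm.main}
Let $u\le2^{-8}$ and $(\sigma+9)u\le1/20$. In the absence of overflow and
underflow, the result of Algorithm~\ref{alg.new} satisfies
\[
 |y-\yhat|\le2.1u|y|+1.1(\sigma+9)u\rho.
\]
In particular, if $\sigma\le3$ then $|y-\yhat|\le14u(|y|+\rho)$ for all $n$
and $x$.
\end{theorem}

For $\sigma\le3$, \eqref{chain} shows that the relative error is at most
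$16u(1+\cond(f,x))$. If $\xmax\ge0$ then $\rho\le\ell\le y$, so the relative
error is at most $16u$ whatever the condition number.

On line 7 the numerator is $w_j\cnt3$ and $1+\shat=(1+s)\cnt{\sigma+3}$.
The addition and the division contribute two more factors, so
$\ghat_j=g_j\cnt{\sigma+8}$.

\begin{theorem}[Accurate softmax]\label{thm.g}
Under the assumptions of Theorem~\ref{thm.main}, if $|\xmax|\le\tau$ then
\[
 |\ghat_j-g_j|\le1.1(\sigma+8)u\,g_j,\qquad j=1\colon n.
\]
In particular, in binary IEEE arithmetic with round to nearest, the choices
\eqref{split}, $\tau=\infty$, and $\sigma\le3$ give a relative error of at most
$13u$ in every component.
\end{theorem}

The theorems exclude overflow and underflow, so we comment on the range that
is needed. With \eqref{quot} and $\tau\approx2\log n$, the divisor $\eu^a$ lies
between about $n^{-2}$ and $n^2$. Underflow in the numerators changes $s$ by at
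most about $n^3r_{\min}$, where $r_{\min}$ is the smallest positive normalized
number. This is acceptable for moderate $n$ in formats with at least eight
exponent bits, but not in fp16.

For fp16 one should use \eqref{split} with $\tau=\infty$, omitting the factor
$\exp(q_i)$ when $\exp(p_i)$ underflows. Underflow then changes $s$ by at most
about $nr_{\min}$, as in Algorithm~\ref{alg.shift}. Line 6 needs $\eu^a$ only
when $-2\log n\lesssim a\lesssim0$. If $n^{-2}$ underflows, $\eu^a$ can be
applied as two factors $\eu^{a/2}$, at the cost of two more rounding errors.

\section{A lower bound for all algorithms}\label{sec.lower}

Could another algorithm achieve a bound of smaller order than
$u(|y|+\rho)$, at least in part of $\R^n$? To make the question precise we fix
a class of algorithms. In it, $\expmone(p)=\eu^p-1$.

\begin{definition}\label{def.adm}
An \emph{admissible algorithm}, for given $n$ and $u$, consists of real
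registers and a deterministic controller. The registers initially hold
$x_1,\dots,x_n$, $0$, and $1$. With $p$ and $q$ denoting contents of
registers, at each step the controller chooses to
\begin{itemize}
\item[(a)] store $p$ or $-p$ exactly;
\item[(b)] learn which of $p<q$, $p=q$, and $p>q$ holds;
\item[(c)] learn the real number $p(1+\delta)$; or
\item[(d)] store $r(1+\delta)$, where $r$ is one of $p\pm q$, $pq$, $p/q$,
$\sqrt p$, $\exp p$, $\expmone p$, $\log p$, and $\logonep p$, or is a real
number chosen by the controller.
\end{itemize}
Each $\delta$ is arbitrary subject to $|\delta|\le u$. The controller learns
about $x$ only through (b) and (c), but it may do any exact calculation with
what it has learned. For all $x$ and all $\delta$ it must keep arguments within
their domains and stop after finitely many steps. The last step is of type (d)
and produces the output $\yhat$. We write $E(x)$ for the supremum of
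$|\yhat-f(x)|$ over all choices of the $\delta$.
\end{definition}

The class allows compensated summation, iterative refinement, table lookup,
and exact accumulators. It contains the evaluation of $f$ by
Algorithm~\ref{alg.new} with \eqref{quot} and fixed-point accumulation.

One part of the lower bound is immediate. If $r$ is the exact result of the
last step, then one of the choices $\delta=\pm u$ gives the error
$|r-y|+u|r|$. Hence
\begin{equation}\label{triv}
 E(x)\ge u|y|.
\end{equation}

For the term $\rho$ we use the familiar adversary argument \cite{tww} of
finding two inputs that the algorithm cannot tell apart. We obtain them by
applying one increasing map to every register. Define
\begin{gather*}
 S=[-\tfrac14,\tfrac14]\cup\{-1,1\},\qquad
 \psi(t)=\min\{\tfrac1{13},\dist(t,S)\},\\
 \chi(t)=-\sign(t)\psi(t),\qquad
 \Phi(t)=t+\theta\chi(t),\qquad \theta=u/2.
\end{gather*}
The function $\chi$ is odd, has Lipschitz constant $1$, and vanishes on $S$.
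Moreover,
\begin{equation}\label{chib}
 |\chi(t)|\le\min\bigl\{\tfrac1{13},\ \tfrac14|t|,\ |t-1|,\ |t+1|\bigr\}.
\end{equation}
(For the second bound, note that $|t|-\frac14\le\frac14|t|$ if
$|t|\le\frac13$, and $\frac1{13}\le\frac14|t|$ otherwise.) Thus $\Phi$ is odd
and strictly increasing, and it fixes every point of $S$. Let
$\xt_i=\Phi(x_i)$.

\begin{lemma}\label{lem.runs}
Suppose that an admissible algorithm returns $v$ on input $x$ when every
$\delta$ is zero. Then for some choice of the $\delta$ it returns $\Phi(v)$ on
input $\xt$.
\end{lemma}
\begin{proof}
We show by induction that the second run can be arranged so that the
controller learns exactly what it learns in the first, while a register that
holds $p$ in the first run holds $\Phi(p)$ in the second. This is true
initially, since $\Phi$ fixes $0$ and $1$. Steps (a) and (b) preserve it
because $\Phi$ is odd and strictly increasing. In step (c),
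$|\Phi(p)-p|\le\theta|p|/4$, so $p=\Phi(p)(1+\delta)$ for some
$|\delta|\le u$.

In step (d), let $r$ and $r'$ be the exact results in the two runs. The second
is defined because $\Phi$ is increasing and fixes $0$ and $-1$. We claim that
\begin{equation}\label{claim}
 |r'-r|\le\tfrac32\theta|r|.
\end{equation}
For a number chosen by the controller, $r'=r$. The other cases use
\eqref{chib}.
\begin{itemize}
\item For $p\pm q$, we have
$|r'-r|=\theta|\chi(p)-\chi(\mp q)|\le\theta|p\pm q|$.
\item For $pq$, $p/q$, and $\sqrt p$, each operand changes by a factor in
$[1-\theta/4,1+\theta/4]$. The relative change in $r$ is therefore at most
$(1+\theta/4)/(1-\theta/4)-1\le\theta$.
\item For $\exp p$ and $\expmone p$, we have
$|r'-r|\le\eu^p(\eu^{\theta/13}-1)\le\eu^p\theta/12$. This settles $\exp$.
For $\expmone$, either $|p|\le\frac14$ and $r'=r$, or $\eu^p\le5|\eu^p-1|$.
\item For $\log p$, we have $r'-r=\log(1+\theta z)$ with $z=\chi(p)/p$ and
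$|z|\le\frac14$. If $p\ge\frac34$ then $|z|\le|p-1|/p\le\frac43|r|$.
If $p<\frac34$ then $|z|\le\frac14<\log\frac43<|r|$.
\item For $\logonep p$, we have $r'-r=\log(1+\theta z)$ with
$z=\chi(p)/(1+p)$ and $|z|\le1$. If $p\ge0$ then $|z|\le p/(1+p)\le r$.
If $-\frac34\le p<0$ then $|z|\le|p|/(4(1+p))\le|p|\le|r|$.
If $p<-\frac34$ then $|z|\le1<\log4<|r|$.
\end{itemize}
In the last two cases \eqref{claim} follows from
$|\log(1+\theta z)|\le\theta|z|/(1-\theta)$.

By \eqref{claim} and $|\Phi(r)-r|\le\theta|r|/4$,
\[
 |\Phi(r)-r'|\le\tfrac74\theta|r|
 \le\frac{\frac74\theta}{1-\frac32\theta}\,|r'|\le u|r'|.
\]
So $\Phi(r)=r'(1+\delta)$ for some $|\delta|\le u$, which completes the
induction.
\end{proof}

The map $\Phi$ does not move components near $0$ and it fixes $-1$. The next
lemma shows that, when $y$ is small, enough weight lies away from these points.

\begin{lemma}\label{lem.gap}
If $\xmax<0$ and $|y|\le1/200$ then $f(\xt)-f(x)\ge u\rho/130$.
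\end{lemma}
\begin{proof}
All the $x_i$ are negative, so $\xt_i-x_i=\theta\psi(x_i)$. Convexity of $f$
gives $f(\xt)-f(x)\ge\theta\sum_ig_i\psi(x_i)$, and it suffices to show that
this sum is at least $\rho/65$.

We have $x_i=y+\log g_i$. If $g_i\le\frac13$ then $x_i\le-1.09$, and if
$\frac25\le g_i\le\frac23$ then $-0.922\le x_i\le-0.4$. In both cases
$\psi(x_i)=\frac1{13}$.

If $\rho\le\frac13$ then $g_i\le\frac13$ for all $i\ne k$, so the sum is at
least $\rho/13$. If $\rho>\frac13$ then every $g_i$ is less than $\frac23$. At
most two of the $g_i$ lie in $(\frac13,\frac25)$, and their total is less than
$\frac45$. The others contribute at least
$\frac15\cdot\frac1{13}\ge\rho/65$.
\end{proof}

We now combine these facts. Write $\mu(x)=|f(x)|+\rho(x)$. If
$\rho\le260|y|$ then \eqref{triv} gives $E(x)\ge u\mu(x)/261$.

Suppose instead that $\rho>260|y|$. Then $|y|<1/200$ and
$\mu(x)\le261\rho/260$. Also $\xmax<0$, since otherwise $y\ge\ell\ge\rho$.
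Let $v$ be as in Lemma~\ref{lem.runs}. If $|v|>\frac14$ then
$E(x)>0.24>u\mu(x)$. If $|v|\le\frac14$ then $\Phi(v)=v$, so the algorithm can
return the same number for $x$ and $\xt$. By Lemma~\ref{lem.gap},
\begin{equation}\label{pair}
 \max\{E(x),E(\xt)\}\ge u\rho/260\ge u\mu(x)/261.
\end{equation}

It remains to compare $\mu(\xt)$ with $\mu(x)$ in this last case. Since $\Phi$
is increasing, $\xt_k$ is a largest component of $\xt$. From
$0\le\xt_i-x_i\le u/26$ we get $s(\xt)\le\eu^{u/26}s\le(1+u/25)s$. As in the
proof of Lemma~\ref{lem.log}, $\rho$ and $\ell$ then each increase by at most
$u\rho/25$. If $\xt_k\ne x_k$ then $a<-\frac14$, so $\ell=y-a>0.245$ and
$\rho>\frac15$. Hence $\xt_k-x_k\le u\rho/5$ in any event. Since
$f(\xt)\ge f(x)$, it follows that
\[
 \mu(\xt)\le\mu(x)+\tfrac{7}{25}u\rho\le(1+u)\mu(x).
\]
With \eqref{pair}, $261(1+u)<270$, and $|\xt_i-x_i|\le u|x_i|/8$, this proves
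the lower bound.

\begin{theorem}[Lower bound]\label{thm.lower}
Let $n\ge2$ and $u\le2^{-8}$. For every admissible algorithm and every
$x\in\R^n$ there is an $x'\in\R^n$ with $|x_i'-x_i|\le u|x_i|/8$,
$i=1\colon n$, such that
\[
 E(x')\ge\frac{u}{270}\bigl(|f(x')|+\rho(x')\bigr).
\]
\end{theorem}

Theorems~\ref{thm.main} and~\ref{thm.lower} show that the best relative error
that can be guaranteed in this class is of order $u(1+\rho/|y|)$, uniformly in
$n$ and near every $x$. Some neighborhood must appear in the statement, since
an algorithm tailored to a single $x$ can simply store the constant $f(x)$.

Theorem~\ref{thm.lower} is a statement about the model \eqref{model}, with
real inputs. IEEE arithmetic has further properties, such as exact scaling by
powers of two, exactness of certain subtractions, and a fused multiply-add.
These allow higher precision to be simulated, and the theorem does not apply
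to such computations. It says that any bound of smaller order must use
something beyond the operations and error bounds of Definition~\ref{def.adm}.

\section{Examples}\label{sec.ex}

The following examples are worked out by hand; we report no machine
experiments.

The first two concern the model and have $y=0$. If $x_i=-\log n$ for all $i$
then $H=\log n$ and $\rho<1$. Even with exact summation,
Algorithm~\ref{alg.shift} can have an absolute error of about $u\log n$,
whereas that of Algorithm~\ref{alg.new} with $\sigma\le3$ is at most $14u$.
If $x=[\log(1-t),\log t]^T$ with $0<t\le\frac12$ then $\rho=t$ and
$H/\rho\ge\log(1/t)$. So the shifted algorithm can be worse than optimal by an
arbitrarily large factor already for $n=2$.

The loss also occurs in IEEE double precision, where $u=2^{-53}$. For
$x=[2^{-48},-33]^T$ the difference $x_2-x_1$ is a tie and rounds to $-33$,
which increases the weight by the factor $\eu^{32u}$. Here $\ell/y$ and
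$\rho/y$ are both about $0.567$. Allowing for the three remaining rounding
errors, Algorithm~\ref{alg.shift} has a relative error greater than $15u$.
Theorem~\ref{thm.main} with $\sigma=0$ guarantees less than $8u$.

For softmax the effect is larger. If $x=[2^{-44},-512]^T$ then $x_2-x_1$
rounds to $-512$, and Algorithm~\ref{alg.shift} returns $g_2$ with a relative
error greater than $500u$. Theorem~\ref{thm.g} guarantees less than $9u$.
Nothing underflows in either example.

\section{Conclusions}\label{sec.conc}

In the standard model, and without overflow or underflow, the error of the
shifted log-sum-exp algorithm is controlled by the entropy of the softmax
vector and by the summation. The range of the data need not appear in the
bound. The entropy term is consistent with the conditioning of the problem,
but it is not the best that can be done.

Computing the weights and their sum accurately, and undoing the shift when the
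last addition would cancel, reduces the error to at most $14u(|y|+\rho)$ for
every $n$. No admissible algorithm improves on this by more than a constant
factor throughout a neighborhood of any input. We have not tried to optimize
the constants $14$ and $1/270$, and the sharp constant remains to be found.

Where accuracy in IEEE arithmetic is the priority, the analysis favors
Algorithm~\ref{alg.new} with \eqref{split} and double-word summation. It uses
only working precision operations, and it also delivers the small components
of softmax to high relative accuracy.

\end{document}
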